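# Density Shaping of Stationary Ergodic Sequences and Fields by Five Sigmoidal Units, with Application to Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single chain of five sigmoidal units, separated by four first-order causal and causally invertible filters, can turn a stationary ergodic sequence into independent uniform noise, up to an arbitrarily small divergence per sample. The sequence need only have a finite differential entropy rate and a finite logarithmic moment. The five sigmoids and the one filter coefficient are chosen according to its law and the required accuracy. Five layers, with separable filters, also suffice for random fields on a lattice of any dimension. The product of the five slopes is then a nearly optimal forecast density, computed for sequences from three stored numbers. Two layers do not suffice, whatever causal filters they employ. The results concern representation in exact arithmetic: the sigmoids are smooth but very irregular. The convergence of a penalized training criterion is shown in the appendix.

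## 1 Introduction

A stationary Gaussian sequence with a smooth positive spectrum is turned into white noise by one causal and causally invertible filter. This filter determines both the entropy rate and the best forecast. Baram and Roth [1] took it as the model for their density shaping network, a layer of sigmoidal units trained to maximize its output entropy, and applied a triangular form of the network to real-time prediction. Bell and Sejnowski [2] used the same criterion for a filter followed by a sigmoid. The analogy raises a basic question. Does a general stationary sequence have a shaping filter made only of linear filters and sigmoids?

A causal whitening map is supplied by the conditional distribution function ([3]–[5]), but this is an unrestricted function of infinitely many variables. Chains of filters and scalar nonlinearities have been trained to whiten signals that were themselves generated by such chains (e.g., [6]). General approximation theorems for nonlinear systems use a growing number of parallel branches [7] or channels [8], and give up invertibility. For random vectors, alternating rotations and monotone scalar maps can be made to converge weakly to a Gaussian law as the depth grows ([9], [10]; see [11] for divergence rates on Gaussian inputs). These maps are neither causal nor time invariant. Narrow convolutional networks approximate shift equivariant maps on a fixed finite lattice, again with growing depth [12]. We know of no earlier result showing that a single causal invertible chain, of any length, can approach the entropy rate of a general stationary input.

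In this work we show that five units are enough, for every stationary ergodic sequence or field with a finite entropy rate and a finite logarithmic moment. The sigmoids and the filter coefficients are adapted to the input. The number five does not depend on the accuracy, the memory of the input or the dimension of the lattice. No Markov or mixing condition is needed. We also give a Markov sequence that no two-layer chain can whiten.

The difficulty is that there is only one signal path, every nonlinearity preserves order, and nothing may be discarded. Whatever is written into the signal about the past must be erased again before the output. Our construction derives a clock from rare large input values, uses it to accumulate a block of samples in one number, recodes that number monotonically, and then undoes the first two steps.

Several ingredients are borrowed. Storing variables in the digits of a number goes back to Kolmogorov [13] and was used for flows in [14]. Markers and towers are standard in ergodic theory ([15], [16]). Lemma 2 uses the tiling method of Ornstein and Weiss [17], and was suggested by the embezzling states of van Dam and Hayden [18].

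## 2 Density Shaping

Let $X=(X_t)$, $t\in\mathbb Z^d$, be a real random field. The case $d=1$ is that of a sequence. Let $\prec$ be the lexicographic order and let $X^-=(X_s)_{s\prec0}$ be the past. We assume:

**(A)** $X$ is stationary and ergodic, $X_0$ has a conditional density $p(\cdot\mid X^-)$, and both $E|\log p(X_0\mid X^-)|$ and $E\log(1+|X_0|)$ are finite.

The entropy rate is $h(X)=-E\log p(X_0\mid X^-)$.

Write $(B^sz)_t=z_{t-s}$. A *filter* is an operator $H=1+\sum_{s\succ0}h_sB^s$, with $\sum|h_s|<\infty$, whose inverse has the same form. A *sigmoid* is a smooth map of $\mathbb R$ onto $(0,1)$ with positive derivative, applied at each site. A network of $L$ layers has the output

$$Y=G_LH_L\cdots G_1H_1X, \tag{1}$$

where the $H_l$ are filters and the $G_l$ are sigmoids. If $X$ is unbounded we take $H_1=1$.

Let $u^l$ be the input to $G_l$. Then $Y_0=\Phi(X_0)$, where

$$\Phi(x)=G_L\big(\cdots G_2(G_1(x+\phi_1)+\phi_2)\cdots+\phi_L\big) \tag{2}$$

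and the offsets $\phi_l$ are functions of $X^-$. The network's estimate of the conditional density is $\hat p(x\mid X^-)=\Phi'(x)$. Its integral is at most one, and its value at $X_0$ is

$$J=\prod_{l=1}^L G_l'(u_0^l).$$

The pasts of $X$ and $Y$ determine each other, so a change of variable gives

$$h(Y)=h(X)+E\log J=-E\log\frac{p(X_0\mid X^-)}{\hat p(X_0\mid X^-)}\le 0. \tag{3}$$

Thus $-h(Y)$ is the mean divergence of the conditional law of $Y_0$ from the uniform law. By the chain rule and convexity, the joint law of any $n$ outputs has divergence at most $-nh(Y)$ from that of $n$ independent uniform variables.

**Theorem 1** *Let $X$ satisfy (A) and let $\epsilon>0$. There are sigmoids $G_1,\dots,G_5$, a basis $v_1,\dots,v_d\succ0$ of $\mathbb Z^d$ and numbers $\theta_1,\dots,\theta_d\in(0,1)$ such that, with*

$$D=\prod_{i=1}^d(1-\theta_iB^{v_i}),\qquad S=D^{-1},$$

*the output*

$$Y=G_5\,D\,G_4\,D\,G_3\,S\,G_2\,S\,G_1X \tag{4}$$

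*satisfies $h(Y)>-\epsilon$.*

Equivalently,

$$h(X)=\inf E\Big\{-\sum_{l=1}^5\log G_l'(u_0^l)\Big\},$$

where the infimum is over the networks (4). This is a nonlinear counterpart of the Kolmogorov–Szegő variational formula for the prediction error.

We begin the proof with three simplifications.

First, suppose that increasing affine maps are prescribed on finitely many disjoint compact intervals, and that their images are disjoint and in the same order. Then they extend to a smooth bijection of $\mathbb R$ with positive derivative: enlarge the intervals slightly, interpolate linearly and convolve with a narrow even mollifier. If the images lie in $(0,1)$, the maps also extend to a sigmoid. We call this *interpolation*.

Second, we may let $G_1,\dots,G_4$ be arbitrary smooth functions with positive derivative, provided that $G_1$ is bounded. All internal signals are then bounded. After an increasing affine rescaling, each of these functions agrees with a sigmoid on the range of its input. The rescaling passes through the next filter and can be undone by the next unit, leaving $Y$ and $J$ unchanged.

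Third, apply $\kappa(\arctan x+\pi/2)$ to the input and absorb this map in $G_1$. The logarithmic moment ensures that (A) is preserved. By choosing $\kappa>0$ we may assume that

$$0<X_t<1,\qquad P(X_0>\tau)>0\quad\text{for all }\tau<1. \tag{5}$$

Note also that, by (A), $X_0$ has a density and $P(X_s=X_t)=0$ for $s\ne t$.

### Reduction to a finite table

Divide $[0,1)$ into $A$ equal half-open *cells*, and let $\Gamma$ be a finite set of sites $s\succ0$. A *context* is a list of cells indexed by $\Gamma$. Let $c(X)$ list the cells containing $X_{-s}$, $s\in\Gamma$.

**Lemma 1** *For every $\epsilon>0$ there are $A$, $\Gamma$ and probability densities $q_c$ on $[0,1)$, one for each context and each equal to a positive rational constant on every cell, such that*

$$E\log q_{c(X)}(X_0)>-h(X)-\epsilon.$$

*Moreover, $\mathbb Z^d$ has a basis $v_1,\dots,v_d\succ0$ in which all elements of $\Gamma$ have nonnegative coordinates.*

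**Proof** The number $-h(X)$ is the divergence of the law of $(X_0,X^-)$ from the product of Lebesgue measure and the law of $X^-$. A divergence is the limit of its restrictions to any increasing, generating sequence of finite partitions [19]. Take $A=2^n$ and let $\Gamma$ increase to $\{s\succ0\}$. The restricted divergence is $E\log q_{c(X)}(X_0)$, where $q_c$ is the conditional histogram. A small perturbation makes its values positive and rational.

For the basis, take $v_i=e_i-Me_{i+1}$ for $i<d$ and $v_d=e_d$, where the integer $M$ exceeds all $|s_i|$, $s\in\Gamma$. The new coordinates of $s$ satisfy $n_1=s_1$ and $n_{i+1}=s_{i+1}+Mn_i$. The first nonzero one is positive, and hence so are all later ones. ∎

We use these coordinates from now on, and $s\le r$ denotes the coordinatewise order. Every nonzero $s\ge0$ satisfies $s\succ0$. Fix $\mathbf m=(m,\dots,m)$ such that $0\le s\le\mathbf m$ for all $s\in\Gamma$.

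### Matching intervals

Let $F_c(x)=\int_0^xq_c$. We need one partition that all the maps $F_c$ carry to almost the same collection of intervals. This will reduce a change of density to a relabeling of symbols. Intervals in this subsection are half-open.

**Lemma 2** *For every $\epsilon>0$ there is a partition of $[0,1)$ into intervals $I_1<\dots<I_K$, each contained in a cell, such that the distinct intervals among the $F_c(I_a)$, taken over all $c$ and $a$, have total length less than $1+\epsilon$.*

**Proof** On each cell $F_c$ is affine with rational coefficients. Let $\mathcal A$ be the set of all slopes and $Q$ a common denominator of the intercepts. The *density* of a periodic family of intervals on the line is its total length per unit length. It is unchanged by dilation.

Fix a small $\eta>0$ and put $\eta'=\eta/(4+4\log(1/\eta))$. Choose a finite set $\Lambda$ of positive rationals with

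$$|\alpha^{\pm1}\Lambda\setminus\Lambda|\le\eta'|\Lambda|\qquad(\alpha\in\mathcal A).$$

One can take all products of the primes occurring in the slopes, with exponents in a sufficiently long range.

The points $\lambda(j+\sqrt2)$, $\lambda\in\Lambda$, $j\in\mathbb Z$, are distinct and form a locally finite periodic set. Hence, for small $\gamma$, the intervals

$$\lambda\,[\,j+\sqrt2,\ j+\sqrt2+\gamma)$$

are disjoint. They form a family $\mathcal B$ of rational period and density $\rho=\gamma|\Lambda|<1$. For each $\alpha\in\mathcal A$, the members $I$ with $\alpha I\notin\mathcal B$ have density at most $\eta'\rho$. The same holds for $\alpha^{-1}$.

Let $n=\lceil\rho^{-1}\log(1/\eta)\rceil$ and $\mathcal B_i=\mathcal B/k_i$, where $k_1<\dots<k_n$ are integers. At stage $i$, admit those members of $\mathcal B_i$ that meet no member of $\mathcal B_1,\dots,\mathcal B_{i-1}$. The admitted intervals form a disjoint family $\mathcal K$ of rational period.

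As $k_i\to\infty$ with the earlier choices fixed, $\mathcal B_i$ becomes equidistributed, and the density of its members that contain an earlier endpoint tends to zero. So the intervals admitted at stage $i$ fill a fraction tending to $\rho$ of the set not covered by the earlier families, and that set shrinks by a factor tending to $1-\rho$. Since $(1-\rho)^n\le\eta$, rapidly increasing $k_i$ give $\mathcal K$ a density above $1-2\eta$. We also arrange that every member of $\mathcal B_i$ is shorter than $\alpha^{-1}I^*$ whenever $I^*\in\mathcal B_j$, $j<i$ and $\alpha\in\mathcal A$.

Fix $\alpha\in\mathcal A$. Suppose that $I$ is admitted at stage $i$ but $\alpha I\notin\mathcal K$. Either $\alpha I\notin\mathcal B_i$, or $\alpha I$ meets some $I^*\in\mathcal B_j$ with $j<i$. In the second case $I$ meets $\alpha^{-1}I^*$. Therefore $\alpha^{-1}I^*\notin\mathcal B_j$, and $I$ lies in the interval concentric with $\alpha^{-1}I^*$ and three times as long. The intervals $I$ in question are disjoint, so their density is at most

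$$n\eta'\rho+3n\eta'\rho\le\eta.$$

Call $I\in\mathcal K$ *good* if $\alpha I\in\mathcal K$ for all $\alpha\in\mathcal A$. The good intervals have density above $1-(2+|\mathcal A|)\eta$.

Let $\Pi$ be an integer period of $\mathcal K$, and replace $\mathcal K$ by $\mathcal K/(\Pi Qk)$ for a large integer $k$. The new family is invariant under translation by $1/Q$. Its good members that lie in a single cell cover all of $[0,1)$ except for a length of at most $(3+|\mathcal A|)\eta$. Each $F_c$ maps each of them onto a member of $\mathcal K$ contained in $[0,1)$. The distinct images are therefore disjoint, and have total length at most one.

Cut the uncovered part into finitely many intervals, each within a cell. Their images under all the $F_c$ have total length at most $C\eta$, where $C$ depends only on the table $q$. Taking $\eta<\epsilon/C$ completes the proof. ∎

List the distinct images as $I'_1,\dots,I'_{K'}$ in the order of their left endpoints, breaking ties arbitrarily, and write $F_c(I_a)=I'_{\sigma_c(a)}$. Then each $\sigma_c$ is strictly increasing, $K\le K'$, and

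$$\frac{|I'_{\sigma_c(a)}|}{|I_a|}=q_c(x)\quad(x\in I_a),\qquad \sum_b|I'_b|<1+\epsilon. \tag{6}$$

### Recoding by four filters

The next step is deterministic. It concerns three arbitrary fields: *markers* $\mu_t\in\{0,\dots,k\}$, *symbols* $a_t\in\{1,\dots,K\}$ and *remainders* $\nu_t\in[0,1]$. A *local rule* declares a site $t$ to be an *origin* according to the values of $\mu_{t-s}$ for $s$ in a fixed finite set of vectors $s\ge0$. The rule is the same at all sites.

Fix $w_1,\dots,w_d\in[1,2]$, linearly independent over the rationals. The *length* of an integer vector $s\ge0$ is $\|s\|=\sum w_is_i$. Distinct vectors have distinct lengths. Fix a number $\ell_*>0$ that is not a length, and let

$$\mathcal R=\{r\ge0:\|r\|<\ell_*\}.$$

Call $t$ *active* if $t-r$ is an origin for some $r\in\mathcal R$. In that case let $r_t$ be the shortest such $r$, and put $\ell_t=\|r_t\|$. Otherwise put $r_t=0$ and $\ell_t=\ell_*$. For $d=1$, the value $r_t$ at an active site is the time since the last origin.

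For all $s\ge0$ we have

$$\ell_t\le\ell_{t-s}+\|s\|,\quad\text{with equality exactly when } s\le r_t,\text{ and then } r_{t-s}=r_t-s. \tag{7}$$

The inequality is immediate from the definition. If equality holds with $s\ne0$, then $\ell_{t-s}<\ell_*$, so $t-s$ is active and $\ell_t=\|r_{t-s}+s\|$. This is a length, so $t$ is active and $r_t=r_{t-s}+s$. Conversely, if $0\ne s\le r_t$, the origin $t-r_t$ shows that $\ell_{t-s}\le\ell_t-\|s\|$.

For each $r\in\mathcal R$, let $\pi_r$ map arrays of symbols $(a_s)_{0\le s\le r}$ into $\{1,\dots,K'\}$, and let it be strictly increasing in the entry $a_r$. Define the recoded field by

$$b_t=\pi_{r_t}\big((a_{t-r_t+s})_{0\le s\le r_t}\big). \tag{8}$$

Take $\theta_i=\theta^{w_i}$, so that $S=\sum_{s\ge0}\theta^{\|s\|}B^s$.

**Lemma 3** *There is an $N>0$ with the following property. For every sufficiently small $\theta$, with $\delta=\theta^N$, there are smooth bijections $G_2,G_3,G_4$ of $\mathbb R$ with positive derivative such that*

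$$DG_4DG_3SG_2S\,[\mu+\delta(4a+\nu)]=\mu+\delta(4b+\nu+o(1)). \tag{9}$$

*Here $o(1)$ tends to zero with $\theta$, uniformly over all sites and all fields $\mu,a,\nu$. At every site, the product of the slopes of $G_2,G_3,G_4$ at their inputs is exactly one.*

**Proof** Choose $N$ so large that the *pattern* $(\mu_{t-s})_{\|s\|<N}$ determines $r_t$ and $\ell_t$. Choose it also so that neither $N$ nor any possible value of $N+\ell_t$ is a length.

We use two facts about a number $x>0$ that is not a length. The tail $\sum_{\|s\|>x}\theta^{\|s\|}$ is $o(\theta^x)$. Also, if two sums $\sum_s n_s\theta^{\|s\|}$ have bounded integer coefficients that differ at some $\|s\|<x$, then the sums differ by more than any fixed multiple of $\theta^x$ when $\theta$ is small.

For a uniformly bounded field $z$,

$$S\big[(\theta^{\ell_t}z_t)_t\big]_t=\theta^{\ell_t}\Big(\sum_{0\le s\le r_t}z_{t-s}+o(1)\Big). \tag{10}$$

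Indeed, after division by $\theta^{\ell_t}$, the coefficient of $z_{t-s}$ has exponent $\|s\|+\ell_{t-s}-\ell_t$. By (7) this is zero for $s\le r_t$ and positive otherwise. For each $s$ it takes finitely many values, all at least $\|s\|-\ell_*$, which gives uniformity.

Put $n=|\mathcal R|$. Define weights $\lambda_r$, $r\in\mathcal R$, in order of decreasing length, by

$$\lambda_r=n+3+K'\sum_{r'\in\mathcal R,\ \|r'\|>\|r\|}\lambda_{r'}. \tag{11}$$

They do not depend on $\theta$. We now follow the signal through the chain.

*The second unit reads the clock.* Let $M_t=\sum_{\|s\|<N}\theta^{\|s\|}\mu_{t-s}$. The input to $G_2$ is

$$u^2_t=M_t+\delta(4a_t+\nu_t+o(1)).$$

For each pattern, with its values $M,r,\ell$, and each $j\in\{1,\dots,K'\}$, prescribe

$$G_2\big(M+\delta(4j+y)\big)=M+\delta\theta^{\ell}(\lambda_rj+y),\qquad -1\le y\le2. \tag{12}$$

For one pattern, the intervals and their images are disjoint and ordered by $j$, since $\lambda_r\ge4$. They all lie within $O(\delta)$ of $M$, while the values of $M$ for different patterns are much farther apart. So interpolation applies. The slope at $u_t^2$ is $\theta^{\ell_t}$, and the output is

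$$M_t+\delta\theta^{\ell_t}(\lambda_{r_t}a_t+\nu_t+o(1)).$$

*The third unit recodes a block.* We have $(SM)_t=\sum_sn_s\theta^{\|s\|}\mu_{t-s}$, where $n_s$ counts the vectors $0\le s'\le s$ with $\|s'\|<N$. These are bounded positive integers. Let $M'_t$ be this sum restricted to $\|s\|<N+\ell_t$. It depends only on the *extended pattern* $(\mu_{t-s})_{\|s\|<N+\ell_t}$, and

$$(SM)_t=M'_t+o(\delta\theta^{\ell_t}).$$

For an array $\mathbf a=(a_s)_{0\le s\le r}$, set

$$\alpha(\mathbf a)=\sum_{0\le s\le r}\lambda_sa_s,\qquad \beta(\mathbf a)=\sum_{0\le s\le r}\lambda_s\,\pi_s\big((a_{s'})_{0\le s'\le s}\big).$$

Let $\mathbf a_t=(a_{t-r_t+s})_{0\le s\le r_t}$. By (7) and (10),

$$u^3_t=M'_t+\delta\theta^{\ell_t}\Big(\alpha(\mathbf a_t)+\sum_{0\le s\le r_t}\nu_{t-s}+o(1)\Big).$$

The sum of remainders lies in $[0,n]$. For each extended pattern, with its values $M',r,\ell$, and each array indexed by $0\le s\le r$, prescribe

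$$G_3\big(M'+\delta\theta^{\ell}(\alpha(\mathbf a)+y)\big)=M'+\delta\theta^{\ell}(\beta(\mathbf a)+y),\qquad -1\le y\le n+1. \tag{13}$$

We check that this preserves order. If two extended patterns differ at some $\|s\|<N$, their values of $M'$ are much more than $\delta$ apart. If they differ only beyond $N$, they have the same $\ell$, and their values of $M'$ are much more than $\delta\theta^\ell$ apart. In both cases the corresponding intervals and images are ordered by $M'$.

Now fix the extended pattern and compare two different arrays. Let $s$ be the shortest index at which they differ, say $a_s<\tilde a_s$. The recoded entries agree at all shorter indices, since each depends only on entries of no greater length. At $s$ the recoded entry is strictly larger for $\tilde{\mathbf a}$, by the monotonicity of $\pi_s$. Hence (11) gives

$$\alpha(\tilde{\mathbf a})-\alpha(\mathbf a)\ge n+3,\qquad \beta(\tilde{\mathbf a})-\beta(\mathbf a)\ge n+3.$$

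The range of $y$ has length $n+2$, so interpolation applies to (13). The slope at $u^3_t$ is one.

*The fourth unit and the two filters $D$ erase the record.* By (7) and (8),

$$\beta(\mathbf a_t)=\sum_{0\le s\le r_t}\lambda_{r_{t-s}}b_{t-s}.$$

Reading (10) backwards, we obtain

$$G_3(u^3_t)=(Sz)_t+o(\delta\theta^{\ell_t}),\qquad z_t=M_t+\delta\theta^{\ell_t}(\lambda_{r_t}b_t+\nu_t).$$

The filter $D$ has $2^d$ terms $\pm\theta^{\|s\|}B^s$. By the inequality in (7), it preserves errors of order $o(\delta\theta^{\ell_t})$. Therefore

$$u^4_t=M_t+\delta\theta^{\ell_t}(\lambda_{r_t}b_t+\nu_t+o(1)).$$

Take $G_4=G_2^{-1}$. By (12), its slope at $u^4_t$ is $\theta^{-\ell_t}$, and its output is

$$M_t+\delta(4b_t+\nu_t+o(1))=S[\mu+\delta(4b+\nu)]_t+o(\delta).$$

Applying $D$ gives (9). The three slopes are $\theta^{\ell_t}$, $1$ and $\theta^{-\ell_t}$. ∎

### A clock from the input

**Lemma 4** *Let $X$ satisfy (A) and (5), and let $\tau,\eta\in(0,1)$. Put $C_0=[0,\tau)$. There are a partition of $[\tau,1)$ into intervals $C_1<\dots<C_k$, a local rule and a number $\ell_*$ such that, for the markers defined by $X_t\in C_{\mu_t}$,*

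$$P(r_0\ge\mathbf m)>1-\eta.$$

**Proof** By ergodicity and (5), almost surely some $X_t$ exceeds $\tau$. Its value occurs at no other site. Thus the field $(\max(X_t,\tau))_t$ is almost surely fixed by no nonzero shift.

We use the Rokhlin lemma for $\mathbb Z^d$ [16]. It states that for a free measure-preserving action on a standard probability space, and any $n$, there is an event whose shifts by $\{0,\dots,n-1\}^d$ are disjoint and have total probability as close to one as desired. Take such an event for our field, with total probability above $1-\eta/3$. Its own probability is at most $n^{-d}$.

Approximate it within $\eta/(3n^d)$ by an event depending on finitely many markers, using a sufficiently fine partition of $[\tau,1)$. The sites at which the shifted approximating event occurs form a stationary random set $O$, with

$$P(0\in O)\le2n^{-d},\qquad P\big(-r\in O\text{ for some }r\in\{0,\dots,n-1\}^d\big)>1-2\eta/3.$$

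Translating $O$ by a fixed vector changes neither probability. After a suitable translation, membership of $t$ depends only on markers $\mu_{t-s}$ with $s\ge0$. This is our local rule.

Choose $\ell_*\in(2dn,2dn+1)$, not a length. Site $0$ is then active with probability above $1-2\eta/3$. At most $dm(2dn+1)^{d-1}$ vectors $r\in\mathcal R$ have a coordinate smaller than $m$. The probability that $-r$ is an origin for one of them is at most $2dm(2dn+1)^{d-1}n^{-d}$, which is below $\eta/3$ for large $n$. ∎

### Proof of Theorem 1

Let $0<\epsilon<1$. Take the table $q$ from Lemma 1 and the intervals from Lemma 2. Choose $\eta\in(0,1)$ with $4\eta\max|\log q|\le\epsilon$.

For a marker partition as in Lemma 4, let $\xi_t\in[0,1)$ be the relative position of $X_t$ in $C_{\mu_t}$. On $\{X_t<\tau\}$ we have $\xi_t=X_t/\tau$. Hence, for $\tau$ close to one, the following holds with probability above $1-\eta$, however $[\tau,1)$ is subdivided: $\xi_t$ and $X_t$ lie in the same cell for $t=0$ and for all $t\in-\Gamma$. Fix such a $\tau$ and apply Lemma 4.

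Define $a_t$ by $\xi_t\in I_{a_t}$, and let $\nu_t$ be the relative position of $\xi_t$ in $I_{a_t}$. If $r_t\ge\mathbf m$, let $c_t$ list the cells containing $I_{a_{t-s}}$, $s\in\Gamma$. Otherwise let $c_t$ be some fixed context. Put $b_t=\sigma_{c_t}(a_t)$. This has the form (8), with the required monotonicity.

Outside an event of probability $2\eta$, we have $q_{c_0}(\xi_0)=q_{c(X)}(X_0)$. So (6) and Lemma 1 give

$$E\log\frac{|I'_{b_0}|}{|I_{a_0}|}>-h(X)-2\epsilon. \tag{14}$$

Apply Lemma 3, with $\theta$ so small that the term $o(1)$ in (9) is at most $\epsilon$ in absolute value and $\delta(4K'+2)<1$. As a provisional first unit take the function $g$ defined by

$$g(X_t)=\mu_t+\delta(4a_t+\nu_t).$$

It is increasing and piecewise affine, with finitely many upward jumps and with slopes $\delta/(|C_\mu||I_a|)$.

By (9), the input to the last unit lies in one of the disjoint intervals $\mu+\delta(4b+[-\epsilon,1+\epsilon])$. On this interval give $G_5$ the slope

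$$\frac{|C_\mu|\,|I'_b|}{\delta(1+2\epsilon)^2}.$$

By (6), the images have total length less than $(1+\epsilon)/(1+2\epsilon)<1$. They can be placed disjointly and in order in $(0,1)$, and interpolation gives a sigmoid. The product of the five slopes at site $0$ is

$$J=(1+2\epsilon)^{-2}\,\frac{|I'_{b_0}|}{|I_{a_0}|}.$$

Thus $E\log J>-h(X)-6\epsilon$, by (14).

It remains to smooth $g$, keeping everything else fixed. Extend $g$ affinely beyond $[0,1)$, and let $g_\gamma$ be its convolution with an even mollifier supported in $[-\gamma,\gamma]$. Then $g_\gamma=g$ at distance more than $\gamma$ from the jumps, and $g_\gamma'$ is at least the smallest slope of $g$.

As $\gamma\to0$, almost surely $g_\gamma(X_t)\to g(X_t)$ boundedly at every site. The filters are absolutely summable, so $u_0^2,\dots,u_0^5$ converge almost surely and stay in a fixed compact set. Hence $E\log G_l'(u_0^l)$ converges for $l\ge2$. Fatou's lemma gives

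$$\liminf_{\gamma\to0}E\log g_\gamma'(X_0)\ge E\log g'(X_0).$$

For small $\gamma$, (3) now yields $h(Y)>-7\epsilon$. In terms of the original input, the first unit is $g_\gamma(\kappa(\arctan x+\pi/2))$, which is bounded, as required. Since $\epsilon$ was arbitrary, the proof is complete. ∎

## 3 Estimating Random Sequences

### A real-time estimator

For $d=1$ the network (4) is the recursion

$$\begin{aligned}
u^2_t&=\theta u^2_{t-1}+G_1(X_t), & u^3_t&=\theta u^3_{t-1}+G_2(u^2_t),\\
u^4_t&=G_3(u^3_t)-\theta G_3(u^3_{t-1}),\qquad & Y_t&=G_5\big(G_4(u^4_t)-\theta G_4(u^4_{t-1})\big).
\end{aligned} \tag{15}$$

It stores the three numbers $u^2,u^3,u^4$, and its inverse is an explicit recursion of the same form.

The initial state is forgotten. The sigmoids and the logarithms of their derivatives are Lipschitz on bounded sets. Hence two runs on the same input differ by $O(t\theta^t)$, both in their states and in $\log J_t$, where $J_t$ is the product of the slopes at time $t$. For the network of Theorem 1, started from any state, the ergodic theorem therefore gives

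$$-\frac1n\sum_{t=1}^n\log J_t\ \longrightarrow\ h(X)-h(Y)<h(X)+\epsilon\qquad\text{almost surely.} \tag{16}$$

### Application to forecasting

For any network (1), let $V$ be the total variation distance between the conditional law of $Y_0$ given $X^-$ and the uniform law. Let $F$ be the conditional distribution function of $X_0$. Since $F(x)=P(Y_0\le\Phi(x)\mid X^-)$, and by Pinsker's inequality,

$$\sup_x|\Phi(x)-F(x)|\le V,\qquad 2EV^2\le-h(Y). \tag{17}$$

A change of variable also gives $\int|p-\hat p|\,dx\le2V$. The network of Theorem 1 thus satisfies

$$E\int|p(x\mid X^-)-\hat p(x\mid X^-)|\,dx\le\sqrt{2\epsilon}.$$

If $X$ takes values in $[0,1]$, the point forecast $\int_0^1(1-\Phi(x))\,dx$ differs from $E\{X_0\mid X^-\}$ by at most $V$. Its mean square error exceeds that of the best nonlinear predictor, based on the entire past, by at most $\epsilon/2$.

### Two layers are not enough

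**Theorem 2** *There is a second-order Markov sequence in $[0,1]$, satisfying (A), for which every network (1) with at most two layers has $h(Y)\le-\pi/2048$.*

**Proof** Let $\psi=-1$ on $[1/4,3/4)$ and $\psi=1$ on the rest of $[0,1]$. Let $\chi=1$ if $(X_{-1},X_{-2})$ lies within distance $1/4$ of $(1/2,1/2)$, and $\chi=-1$ otherwise. Take the transition density

$$p(x\mid X^-)=1+\tfrac12\chi\psi(x).$$

It lies between $1/2$ and $3/2$. By Doeblin's condition there is a unique stationary law, which is ergodic and so satisfies (A). We have $F(1/4)=1/4+\chi/8$ and $F(3/4)=3/4-\chi/8$.

For two layers, $\Phi(x)=G_2(G_1(x+\phi_1)+\phi_2)$, with $\phi_1=\sum_{s\ge1}h_sX_{-s}$. If $V<1/8$, then (17) implies

$$\chi\big(\Phi(\tfrac14)-\tfrac14\big)>0>\chi\big(\Phi(\tfrac34)-\tfrac34\big). \tag{18}$$

Fix $\phi_1$. Suppose that (18) held for $\chi=1$ at an offset $\phi_2$, and for $\chi=-1$ at an offset $\phi_2'$. The left inequality would give $\phi_2>\phi_2'$ and the right one $\phi_2<\phi_2'$. Thus each value of $\phi_1$ excludes (18) for at least one sign of $\chi$. This is also true for one layer, where $\phi_1$ determines $\Phi$.

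Let $\mathcal G$ be generated by $X_{-3},X_{-4},\dots$ and the linear form $h_1X_{-1}+h_2X_{-2}$. If $h_1=h_2=0$, use the form $X_{-1}$ instead. Then $\phi_1$ is $\mathcal G$-measurable.

Given $X_{-3},X_{-4},\dots$, the pair $(X_{-1},X_{-2})$ has density at least $1/4$ on the unit square. A line that cuts the disc $\{\chi=1\}$ in a chord of length $l$ cuts the concentric disc of radius $1/2$ in a chord of length at least $2l$. So both signs of $\chi$ occupy a length of at least $l$ on that line. Integrating over the level lines of the linear form, we get

$$P(V\ge\tfrac18)\ \ge\ E\min_{\pm}P(\chi=\pm1\mid\mathcal G)\ \ge\ \frac14\cdot\frac{\pi}{16}.$$

By (17), $-h(Y)\ge 2\cdot\frac1{64}\cdot\frac{\pi}{64}=\frac{\pi}{2048}$. ∎

## 4 Conclusion

Every sequence or field satisfying (A) has, to any accuracy, a nonlinear shaping filter consisting of five sigmoids and four elementary linear filters. Output entropy maximization over these chains therefore has no approximation error, and near-maximizers are nearly optimal forecasters. The least number of layers with this property is three, four or five, and we have not determined which. The construction uses very small filter coefficients and sigmoids with very many scales. It gives neither a useful bound on numerical precision nor an efficient training method.

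## Appendix: Convergence of the Training Criterion

We take $d=1$ and show that one list of networks serves all inputs. Given Theorem 1, the argument is the usual one for mixture codes (see [20]).

**Theorem 3** *There is a sequence of networks (15) with the following property. Let $J^k_t$ be the product of the slopes of the $k$th network, started from the zero state, and put*

$$R_{n,k}=\frac1{k(k+1)}\prod_{t=1}^nJ^k_t,\qquad R_n=\sum_{k\ge1}R_{n,k}.$$

*For every sequence $X$ satisfying (A), almost surely,*

$$\lim_{n\to\infty}\frac1n\log\sup_kR_{n,k}=\lim_{n\to\infty}\frac1n\log R_n=-h(X).$$

The first limit says that the optimal penalized training score is a consistent estimate of $-h(X)$. The second says that the forecast $R_n/R_{n-1}$, a weighted average of the networks' forecasts, attains the optimal logarithmic loss without knowledge of the input law.

**Proof** The networks constructed in Section 2 have $G_1=g\circ\arctan$, where $g$ is smooth with positive derivative on $[-\pi/2,\pi/2]$. Give the set of all such networks the topology of convergence of $\theta$, together with $C^1$ convergence of $g,G_2,\dots,G_5$ on compact sets. This is a separable metrizable space. Let our list be a countable dense subset.

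The quantity $\log J+\log(1+X_0^2)$ depends continuously on the network, uniformly in the input. Hence $E\log J$ is continuous, and by Theorem 1 its supremum over the list is $-h(X)$. Applying the convergence in (16) to each network gives

$$\liminf_{n\to\infty}\frac1n\log\sup_kR_{n,k}\ge-h(X).$$

As a function of $X_t$, each $J^k_t$ integrates to at most one. Therefore

$$R_n\Big/\prod_{t=1}^np(X_t\mid X_{t-1},X_{t-2},\dots)$$

is a nonnegative supermartingale, and is almost surely bounded. By the ergodic theorem, $1/n$ times the logarithm of the denominator tends to $-h(X)$. So $\limsup n^{-1}\log R_n\le-h(X)$. Since $\sup_kR_{n,k}\le R_n$, both limits follow. ∎
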